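# Noise-Tolerant Connectionist Deduction from Arbitrary Initial States Captures PPAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-IL²P system of Garcez and Zaverucha turns a propositional logic program into a recurrent network of semi-linear neurons, which converges to the stable model when the program is acceptable. This paper determines what such networks can deduce once acceptability is dropped. We require the output neurons to settle on a correct answer from every real initial vector, under bounded adversarial noise, with no limit on time. Networks constructible in polynomial time can do this for exactly those search problems that reduce to End-of-Line, the problem defining the class PPAD. All of these problems are solved by the unmodified C-IL²P translation of suitable programs, with constant weights, two inputs per neuron and a constant noise level. If the solution is unique and can be checked in polynomial time, the program has a unique stable model and the whole network settles on it. For $A_{\min}\ge 0.9$, the noise-free network then has a single, globally attracting state. Settling may take exponential time. Under the same requirement, threshold networks decide every language in PSPACE. Hence, unless NP = PSPACE, semi-linear neurons have less deductive power in this sense than the threshold neurons they replace.

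**Keywords:** neural-symbolic integration, logic programming, recurrent neural networks, global stability, PPAD

## 1. Introduction

A neural-symbolic system asks one network to do two jobs. It has to learn, which calls for differentiable neurons, and it has to reason, which calls for neurons whose states can be read as truth-values. A basic question is how much reasoning survives the passage from discrete neurons to differentiable ones.

In [1], Hölldobler and Kalinke built, for each propositional program $\mathcal P$, a recurrent threshold network that iterates the immediate consequence operator $T_{\mathcal P}$. If $\mathcal P$ is acceptable [2], the network reaches the stable model [3] from any starting point.

In [4], Garcez and Zaverucha obtained the same behavior with semi-linear neurons, which can be trained by backpropagation. Their Corollary 8 states that the network of an acceptable program converges to its stable model from an arbitrary initial input. Citing DasGupta and Schnitger [5], they also point out that analog neurons can be more powerful than discrete ones.

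Independence of the initial state is what allows one to speak of *the* conclusion of a recurrent network, and it is also sought in present-day equilibrium models [6]. Acceptability, however, is only a sufficient condition for it, and covers only models computable in polynomial time. Beyond acceptable programs, a new difficulty appears. A semi-linear neuron has states that are neither true nor false, and a network can remain among them even when $T_{\mathcal P}$ converges from every interpretation. In digital hardware this phenomenon is called metastability [7, 8].

We show that the exact limit is Papadimitriou's class PPAD [9]. Say that a network *settles on a solution* if its outputs eventually spell one, whatever the real initial vector and however an adversary perturbs the neurons within a given positive bound. Updates are synchronous, and time is unrestricted. Our results are the following.

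1. Every search problem that reduces to End-of-Line has programs of polynomial size whose C-IL²P networks settle on a solution. The weights and the noise bound are absolute constants.
2. If solutions are checkable and the instance has only one, then the conclusion of Corollary 8 of [4] holds for these programs, from every real initial vector, provided that $A_{\min}\ge0.9$.
3. No other problem is solved in this sense by semi-linear networks constructible in polynomial time, even with more layers, arbitrary rational weights and exponentially small noise.
4. Threshold networks solve more, unless NP = PSPACE. Moreover, unless the polynomial hierarchy collapses, no noise-tolerant translation of polynomial size extends Corollary 8 to all programs and input facts for which $T_{\mathcal P}$ converges.

Deligkas, Fearnley, Hollender and Melissourgos [10] proved that it is PPAD-complete to find a consistent assignment for a cyclic three-valued circuit containing a *purifying* gate. We use their gate and their method of copying and sorting, which descends from the averaging argument of [11]. Their theorem concerns stationary assignments, and does not make the iteration of a circuit reach one.

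The closest results come from game dynamics. Milionis et al. [12] and Biggar et al. [13] conjectured that complexity rules out efficiently computable dynamics that always converge to Nash equilibria. Wang [14] then constructed continuous updates, computable in polynomial time, whose orbits all converge to equilibria. In [15], finding an approximate fixed point of gradient descent, given a circuit for the gradient, is shown to be PPAD-complete even when every trajectory converges. Thus it is known that PPAD-hardness is compatible with global convergence of a specially designed map. Here the neurons and weights are prescribed by [4], and every neuron may be perturbed by a constant at every step. We must also obtain a single attracting state when the solution is unique.

Two further ideas are borrowed. Motion in both directions along a line appears in the construction of Hirsch, Papadimitriou and Vavasis [16]. Our removal of cycles uses Bennett's reversible simulation [17] (see also [18]).

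In Section 2, we show that the C-IL²P translation contains a purifying gate. In Section 3, we put End-of-Line into a form that has no cycles, and has a single line when the solution is unique and checkable. In Section 4, we construct the programs and prove the characterization. In Section 5, we compare semi-linear and threshold networks. In Section 6, we discuss open questions and conclude.

## 2. From Three-Valued Circuits to Neural Networks

**Definition 1.** A *program* is a finite set of clauses $A\leftarrow L_1,\dots,L_k$ ($k\ge0$), where $A$ is an atom and each $L_i$ is a literal $B$ or $\mathit{not}\ B$. It may have $n$ *input atoms*, which occur in no head. For $a\in\{0,1\}^n$, the program $\mathcal P[a]$ adds the $i$th input atom as a fact whenever $a_i=1$. The operator $T_{\mathcal P}$ maps an interpretation to the set of heads of the clauses whose bodies it satisfies.

A program is *binary* if each body has at most two literals and each atom heads at most two clauses. It is *tight* if every cycle of dependencies passes through a negative literal.

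By a theorem of Fages [19], the stable models of a tight program $\mathcal P$ are exactly the fixed points of $T_{\mathcal P}$.

**Notation:** Given a program, let

- $h(x)=\tanh(\beta x/2)$, with $\beta>0$, be the bipolar semi-linear activation function;
- $\alpha\in(0,1)$ be the activation level called $A_{\min}$ in [4];
- $\kappa$ be the largest number of literals in a body or of clauses with the same head;
- $c=(1+\alpha)/2$, $\;m_k=\alpha-(k-1)(1-\alpha)/2$, and $m=m_\kappa$.

A state $\mathbf x$ of the network gives each non-input atom an activation in $[-1,1]$. The $i$th input atom is clamped at $2a_i-1$. Put $\mathbf x(\mathit{not}\ B)=-\mathbf x(B)$. One step computes a hidden neuron for each clause $C$ with body $L_1,\dots,L_k$, and then a new activation for each non-input atom $A$, where $\mu$ is the number of clauses with head $A$:

$$z_C=h\Big(W\Big[\sum_{i=1}^k\mathbf x(L_i)-(k-1)c\Big]+e_C\Big),\tag{1}$$

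$$\mathbf x'(A)=h\Big(W\Big[\sum_{C\text{ with head }A}z_C+(\mu-1)c\Big]+e_A\Big).\tag{2}$$

The terms $e_C$ and $e_A$ are noise, of absolute value at most $\delta\ge0$. We require

$$m>0,\qquad Wm\ge h^{-1}(\alpha)+\delta.\tag{3}$$

For $\delta=0$, these are precisely the network and the parameter conditions of the Translation Algorithm of [4]. For binary programs, one admissible choice is

$$\alpha=0.9,\qquad\beta=1,\qquad W=5,\qquad\delta=1.\tag{4}$$

**Definition 2.** A *$\delta$-run* is a sequence of states obeying (1) and (2), with any initial state and any noise within the bound at each step. An atom is *true* ($1$) if its activation is at least $\alpha$, *false* ($0$) if it is at most $-\alpha$, and *undecided* ($\bot$) otherwise. A state with no undecided atom *represents* the corresponding interpretation. Given a list of output atoms, a run *settles on* a binary word $y$ if their truth-values spell $y$ from some step on.

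**Lemma 3.** *Under (3), every step of a $\delta$-run has the following properties, for non-input atoms $A$ and $A'$.*

*(a) If all the literals in the body of some clause for $A$ are true, then $A$ becomes true.*

*(b) If every clause for $A$ has a false literal in its body, then $A$ becomes false.*

*(c) If the only clauses for $A$ and $A'$ are $A\leftarrow B,C$ and $A'\leftarrow\mathit{not}\ B,\mathit{not}\ C$, then at least one of $A,A'$ becomes false.*

**Proof:** By (3), a neuron has activation at least $\alpha$ if its square bracket is at least $m$, and at most $-\alpha$ if its bracket is at most $-m$. Also $m_k\ge m$ for $k\le\kappa$.

If all $k$ literals are true, the bracket in (1) is at least $k\alpha-(k-1)c=m_k$. In the other direction,

$$\sum_i\mathbf x(L_i)\le k-1-\alpha\quad\Longrightarrow\quad z_C\le-\alpha,\tag{5}$$

because the bracket is then at most $-m_k$. One false literal suffices for the premise of (5).

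The bracket in (2) is at least $\alpha-(\mu-1)+(\mu-1)c=m_\mu$ if some $z_C\ge\alpha$. It is at most $-\mu\alpha+(\mu-1)c=-m_\mu$ if all $z_C\le-\alpha$. This proves (a) and (b).

For (c), one of the numbers $\pm(\mathbf x(B)+\mathbf x(C))$ is at most $0$, so (5) applies to one of the two clauses. □

*Remark 1.* Parts (a) and (b) say that the network draws every conclusion drawn by Fitting's three-valued operator [20]. For an acceptable program, that operator decides all the atoms [2], and each step decides a new atom until none is left. Real initial vectors therefore cause no difficulty for acceptable programs. Part (c) is the property that takes us further.

**Example 4.** Consider the program

$$\{A\leftarrow B,C;\quad A\leftarrow B,\mathit{not}\ C;\quad A\leftarrow\mathit{not}\ B,C;\quad A\leftarrow\mathit{not}\ B,\mathit{not}\ C;\quad B\leftarrow\mathit{not}\ A;\quad C\leftarrow\mathit{not}\ A\}.$$

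From any interpretation, two applications of $T_{\mathcal P}$ give the stable model $\{A\}$. In the noise-free network, let $f(u)$ be the next activation of $A$ when $B$ and $C$ both have activation $u$. Let $g(s)$ be the next activation of $B$ and $C$ when $A$ has activation $s$.

By (5), $f(0)\le-\alpha$, so $g(f(0))\ge\alpha$. By Lemma 3, $g(f(\alpha))\le-\alpha$. Hence $g(f(u))=u$ for some $u\in(0,\alpha)$. The state $(f(u),u,u)$ is stationary and leaves $B$ and $C$ undecided. This happens for every admissible choice of parameters.

We shall design our programs as circuits whose behavior is specified only as far as Lemma 3 guarantees.

**Definition 5.** A *three-valued circuit* is an acyclic circuit of constant, NOT, AND, OR and SPLIT gates. An *evaluation* gives each wire a value in $\{0,1,\bot\}$, subject only to the following rules.

- A constant gate has its value, and a NOT gate negates a decided input.
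- An AND gate outputs $1$ if both inputs are $1$, and $0$ if either is $0$. The OR gate is dual.
- A SPLIT gate has one input and two outputs. At least one output is decided. If the input is decided, both outputs equal it.

Let $F$ be such a circuit, with a fixed Boolean input $a$, with $M$ further *state inputs*, and with $M$ outputs. An *orbit* of $F$ is a sequence $s_0,s_1,\dots$ in $\{0,1,\bot\}^M$ such that, for each $j$, the word $s_{j+1}$ agrees with all the decided outputs of some evaluation with state input $s_j$.

The SPLIT gate is the purifying gate of [10].

**Lemma 6.** *From $F$ one can construct in polynomial time a number $D$ and a tight binary program with $M$ state atoms, such that the following holds under (3). If $s(t)$ is the word held by the state atoms at step $t$ of a $\delta$-run, then $s(t),s(t+D),s(t+2D),\dots$ is an orbit of $F$ for every $t$. If the state atoms hold a fixed Boolean word $s$ from step $t$ on, then from step $t+D$ on all atoms have truth-values determined by $a$ and $s$.*

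**Proof:** Use a fact for the constant $1$, and its negation for $0$. Use $G\leftarrow\mathit{not}\ B$ for NOT, $G\leftarrow B,C$ for AND, and the two clauses $G\leftarrow B$ and $G\leftarrow C$ for OR. For a SPLIT gate with input $U$ and outputs $G_1,G_2$, use

$$B\leftarrow U;\quad C\leftarrow U;\quad A\leftarrow B,C;\quad A'\leftarrow\mathit{not}\ B,\mathit{not}\ C;\quad G_1\leftarrow A;\quad G_2\leftarrow\mathit{not}\ A'.$$

Put the state atoms at level $0$. Give each connection its own nonempty chain of copying clauses $G\leftarrow B$. Choose the lengths so that an atom of level $j$ depends only on input atoms and atoms of level $j-1$, and so that all outputs $O_i$ have the same level $D-2$. Feed each output back to its state atom $S_i$ by $N_i\leftarrow\mathit{not}\ O_i$ and $S_i\leftarrow\mathit{not}\ N_i$. Every cycle of dependencies uses these clauses, so the program is tight.

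Read the atoms of level $j$ at step $t+j$. Copying preserves decided values, so by Lemma 3 the values of the gates form an evaluation with input $s(t)$. Its decided outputs reach the state atoms at step $t+D$. If $s(t)$ is Boolean, parts (a) and (b) determine all the values read, level by level. □

A *resolution* of a word $s\in\{0,1,\bot\}^M$ is a Boolean word that agrees with $s$ wherever $s$ is decided. We write $\operatorname{res}(s)$ for the set of resolutions. Fix $\varepsilon=10^{-4}$, and let $K=\lfloor 3M/\varepsilon\rfloor+1$. We use two subcircuits.

A *sampler* takes a word $s$ of length at most $M$ and makes $K$ copies of each position by a tree of SPLIT gates. Splitting a wire never increases the number of undecided wires, so at most one copy of each position is undecided. The $j$th copies together form the $j$th word. All but at most $M$ of these $K$ words are Boolean, and the Boolean ones are resolutions of $s$. In a given evaluation, a *draw* from the sampler is a uniformly random member of its list of Boolean words.¹

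A *vote at level* $\theta\in(0,1)$ concerns a Boolean circuit $C$ that reads $a$ and $d\le3$ words, each from a specified sampler. The samplers need not be different. The vote contains a copy of $C$ for each of the $K^d$ choices of words. An AND/OR circuit of polynomial size, such as a sorting network, then tests whether at least $\theta K^d$ copies output $1$.

**Lemma 7.** *In any evaluation, let $p$ be the probability that $C$ outputs $1$ on independent draws. The vote outputs $1$ if $p\ge\theta+\varepsilon$, and $0$ if $p\le\theta-\varepsilon$.*

**Proof:** The fraction of copies of $C$ that read a non-Boolean word is at most $3M/K<\varepsilon$. In the first case, more than $\theta K^d$ copies therefore output $1$. In the second, fewer than $\theta K^d$ output anything other than $0$.

By induction on the gates, if an AND/OR circuit outputs $1$ when its undecided inputs are replaced by $0$, then it outputs $1$ in the given evaluation. The dual statement holds as well. These two statements give the two cases. □

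## 3. From Search Problems to Lines

**Definition 8.** A *search problem* $R$ has a set of binary words as its *instances*. It gives each instance $a$ a nonempty set $R(a)$ of *solutions*, which are words whose length is a fixed polynomial in $|a|$. It is *checkable* if $y\in R(a)$ can be decided in polynomial time for instances $a$.

A *line system* for $R$ gives each instance a directed graph $G_a$, whose vertices are words of a fixed polynomial length. Each vertex has at most one successor, at most one predecessor, and at least one of the two. The graph is thus a disjoint union of paths, called *lines*, and cycles, loops included. One source $o$ is the *origin*. The other sources and all sinks are the *ends*. Given $a$, polynomial-time algorithms compute $o$, recognize vertices, compute successors and predecessors or report their absence, and map each end $v$ to a solution $\operatorname{dec}(v)$.

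The problem *reduces to End-of-Line* if it has a line system. For checkable problems in which every word is an instance, this is the definition of membership in PPAD [9].

A network that follows the edges of $G_a$ meets two obstacles. Different ends give different resting states, even if they encode the same solution. On a cycle, the network does not rest at all. We deal with these in turn.

**Lemma 9.** *If a checkable problem has a line system, then it has one in which $G_a$ has exactly one line whenever $a$ has exactly one solution.*

**Proof:** Keep $G_a$, and add a reversed copy for each $y\in R(a)$. Its vertices are the pairs $(y,v)$, with an edge $(y,v)\to(y,u)$ for each edge $u\to v$ of $G_a$. These vertices can be recognized because $R$ is checkable. Add an edge $z\to(\operatorname{dec}(z),z)$ for each sink $z$ of $G_a$, and an edge $(\operatorname{dec}(s),s)\to s$ for each source $s\ne o$.

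Each added edge joins a vertex that had no successor to one that had no predecessor. Every end of the new graph is a pair $(y,v)$, which we decode as $y$. If $R(a)=\{y\}$, the only end is $(y,o)$. □

This construction creates cycles. They must now be removed without creating any end.

**Theorem 10.** *If a problem has a line system, then it has one with no cycles and with the same number of ends for every instance.*

**Proof:** By adding loops, assume that the vertex set is $V=\{0,1\}^\ell$, with $\ell\ge1$, ordered lexicographically. Let $\sigma$ be the partial successor function, and let $\gamma$ be the number of cycles. We first describe a sequence of exchanges that absorbs the cycles. We then break each exchange into steps computable in polynomial time.

*The slots.* Put $\bar\sigma(v)=\sigma(v)$ where this is defined, and $\bar\sigma(v)=o$ otherwise. Form a list of $J$ slots. The first $|V|+1$ slots are *active*. There is one further slot for each pair $(u,v)\in V^2$, which is active if $u<v$ and $\bar\sigma(u)>\bar\sigma(v)$. Whether a slot is active can be decided in polynomial time. Let $L$ be the number of active slots, so that $L>\gamma$.

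Suppose that the graph has just one line. Then $\bar\sigma$ is a permutation with $\gamma+1$ cycles, so its number of inversions has the parity of $|V|-\gamma-1$. It follows that

$$L\equiv\gamma\pmod 2\quad\text{if there is only one line.}\tag{6}$$

Give each active slot $j$ a vertex $b_j$, as follows. The first $\gamma$ active slots receive the least vertices of the $\gamma$ cycles, in increasing order. All remaining active slots receive the same vertex $b$, which is the least source other than $o$ if there is one, and $o$ otherwise. By walking along the graph and counting, $b_j$ can be computed from $a$ and $j$ in polynomial *space*.

*The exchanges.* Let $\Omega=\{*\}\cup(V\times\{0,1\}^s)$, where $*$ is a new element and $s$ is specified below. Identify $v\in V$ with $(v,0^s)$. Extend $\sigma$ to $\Omega$ by lengthening the line of $o$ at its beginning. That line now starts at $*$, passes in order through all pairs with nonzero second component, and then enters $o$.

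Let $\tau_j$ be the transposition of $*$ and $b_j$ if slot $j$ is active, and the identity otherwise. Put

$$\pi=\tau_1\circ\tau_2\circ\dots\circ\tau_J.$$

The graph of $\sigma\circ\pi$ arises from that of $\sigma$ by exchanging the successors of $*$ and $b_j$, for each active slot in turn. Each of the first $\gamma$ exchanges inserts one cycle into the line of $*$. The other $L-\gamma$ exchanges cancel in pairs. If one is left over, then by (6) there is a second line, and $b$ is its source. That exchange swaps the tails of two different lines and creates no cycle. Hence $\sigma\circ\pi$ has no cycles.

*The steps.* Take a machine that computes $b_j$ and whose configurations have $r$ bits, where $r$ is polynomial in $|a|$. Extend its transition function to a polynomial-time function $f$ on all $r$-bit words, with halting configurations fixed. Regard $\{0,1\}^s$ as $r+2$ registers $X,Y,Z_1,\dots,Z_r$ of $r$ bits each.

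Following [17], let $B_0(X,Y)$ be the instruction $Y:=Y\oplus f(X)$. Define $B_k(X,Y)$ recursively as the sequence

$$B_{k-1}(X,Z_k);\quad B_{k-1}(Z_k,Y);\quad B_{k-1}(X,Z_k).$$

By induction, if $Z_1,\dots,Z_k$ start at zero, the only net effect of $B_k(X,Y)$ is $Y:=Y\oplus f^{2^k}(X)$. It has $3^k$ instructions, and each can be found from the ternary digits of its position.

Let $U_j$ be the following sequence, in which all additions are bitwise modulo two:

1. add the initial configuration for $(a,j)$ to $X$;
2. perform $B_r(X,Y)$;
3. add the output field of $Y$ to the component in $V$;
4. repeat steps 2 and 1, in that order.

Each instruction is an involution of all of $\Omega$, if we let it fix $*$. Moreover, $U_j(v,0^s)=(v\oplus b_j,0^s)$. Therefore $\tau_j$ is obtained by performing $U_j$, transposing $*$ and $(0^\ell,0^s)$, and performing the instructions of $U_j$ in reverse order. This holds on all of $\Omega$, whatever $U_j$ does when the registers are nonzero.

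Fill each inactive slot with the same number of identity instructions, and take the slots in decreasing order. We obtain involutions $g_1,\dots,g_T$ with

$$g_T\circ\dots\circ g_1=\pi.$$

Here $T$ has polynomially many bits, and both $T$ and $g_t(\omega)$ can be computed in polynomial time.

*The new graph.* Its vertex set is $\Omega\times\{0,\dots,T\}$. Its edges are

$$(\omega,t-1)\to(g_t(\omega),t)\quad(1\le t\le T),\qquad(\omega,T)\to(\sigma(\omega),0)\quad\text{where }\sigma(\omega)\text{ is defined}.$$

Successors and predecessors are computable in polynomial time. A cycle would give a cycle of $\sigma\circ\pi$, so there is none. Take $(*,0)$ as the origin. The ends are the pairs $(v,0)$, for the old sources $v\ne o$, and $(v,T)$, for the old sinks $v$. Each is decoded as $\operatorname{dec}(v)$. □

Together, Lemma 9 and Theorem 10 turn an instance with a unique, checkable solution into a single line through all the vertices. It remains to name the vertices so that a word with one undecided position can describe an edge.

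**Lemma 11.** *A line system without cycles can be replaced by another without cycles, with the same number of ends, in which each edge changes exactly one position and no position changes twice within three consecutive edges.*

**Proof:** Let the vertices have length $\ell\ge3$. Use the clock words $c_k=1^k0^{\ell-k}$ and $c_{\ell+k}=0^k1^{\ell-k}$, for $0\le k\le\ell$, so that $c_{2\ell}=c_0$. Replace each vertex $u$ by $(c_0,uu)$.

Replace an edge $u\to v$ by the following path from $(c_0,uu)$ to $(c_0,vv)$. For $k=0,\dots,2\ell-1$, first change position $k+1$ of the second component to its value in $vv$, if it differs. Then advance the clock from $c_k$ to $c_{k+1}$.

During the stages $k<\ell$, the second half of the second component is $u$. During the stages $k\ge\ell$, its first half is $v$. An interior word therefore determines its edge. So different paths have no interior word in common, and membership, successors and predecessors are computable in polynomial time.

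Two changes of the same clock position are separated by $\ell-1\ge2$ other clock changes. Two changes of any other position are separated by at least $2\ell$ clock changes. □

## 4. Massively Parallel Deduction from Arbitrary States

The state of our circuit is a word $w$, intended to describe a place on a line, together with a flag $\lambda$. A true flag moves $w$ forward, and a false flag causes a restart from the origin. The flag may also stay undecided for as long as the adversary wishes. The circuit is arranged so that, during this time, $w$ moves *backward*. Indecision then also leads to an extremity of the line.

Given a problem $R$ with a line system, and an input length $n$, we construct the program $\mathcal P_n$ as follows.

1. Apply Lemma 9 if $R$ is checkable. Then apply Theorem 10 and Lemma 11. Let $V\subseteq\{0,1\}^N$ be the vertex set of the resulting graph $G_a$, and $o$ its origin. By convention, a sink is its own successor and a source is its own predecessor. Call a Boolean pair $(v,b)\in\{0,1\}^N\times\{0,1\}$ *live* if $v=o$, or if $v\in V$ and $b=1$.

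2. Build a three-valued circuit $F$ with state input $(w,\lambda)\in\{0,1,\bot\}^{N+1}$ and output $(w',\lambda')$:

   (a) Attach a sampler to $(w,\lambda)$.

   (b) Consider the test that two draws are both live and that their vertices are equal or adjacent in $G_a$. Let $q$ be the probability that it succeeds. Let $\lambda'$ be a vote on this test at level $1-3\varepsilon$, and let $g$ be a vote on it at level $1-\varepsilon$.

   (c) Attach a second sampler to $g$.

   (d) From a draw $(v,b)$ of the first sampler and draws $g_1,g_2$ of the second, define a vertex $Z$. If $(v,b)$ is not live, put $Z=o$. Otherwise, $Z$ is the predecessor of $v$, $v$ itself, or the successor of $v$, according as $g_1+g_2$ is $0$, $1$ or $2$.

   (e) For each position $i$, let $w'_i$ be a vote at level $1/2$ on the $i$th bit of $Z$.

3. Convert $F$ into a program by Lemma 6, obtaining the delay $D$.

4. Add chains of copying clauses that hold the last $D$ values of $w$. Add a Boolean circuit that selects the least of these $D$ words and applies $\operatorname{dec}$ to it. Lay out this circuit in levels as in Lemma 6, without feedback. Its outputs are the output atoms.

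All the Boolean tests run in polynomial time, so they have circuits constructible in polynomial time. Hence $\mathcal P_n$ is a tight binary program constructible in time polynomial in $n$.

**Lemma 12.** *In every orbit $(w_j,\lambda_j)_{j\ge0}$ of $F$, the word $w_j$ is eventually constant and equal to an end of $G_a$. If $G_a$ is a single line with sink $z$, then $(w_j,\lambda_j)=(z,1)$ for all $j\ge2|V|+1$.*

**Proof:** Consider one round, from $(w,\lambda)$ to $(w',\lambda')$. Lemma 7 gives

$$\lambda'\ne0\ \Longrightarrow\ q>1-4\varepsilon,\tag{7}$$

$$\lambda'\ne1\ \Longrightarrow\ q<1-2\varepsilon\ \Longrightarrow\ g=0,\tag{8}$$

$$q=1\ \Longrightarrow\ \lambda'=g=1.\tag{9}$$

Call a set a *cell* if it consists of one vertex or of the two vertices of an edge. The successors of the members of a cell form a cell, as do their predecessors. The members of a cell agree in all positions but at most one. Applying Lemma 7 to the positions where they agree, we obtain

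$$E\text{ is a cell and }\Pr[Z\in E]\ge0.6\ \Longrightarrow\ \operatorname{res}(w')\subseteq E.\tag{10}$$

*Repair.* We first show that, for an arbitrary input $(w,\lambda)$,

$$\lambda'\ne0\ \Longrightarrow\ \operatorname{res}(w')\text{ is a cell}.\tag{11}$$

Let $p(v)$ be the probability of a live draw with vertex $v$, and let $\Gamma(v)$ consist of $v$ and its neighbors. Then $q=\sum_vp(v)\,p(\Gamma(v))$. By (7), some $v$ has $p(\Gamma(v))>1-4\varepsilon$.

If $v$ has two neighbors $u,u'$, they are not adjacent, because there are no cycles. Hence $2p(u)p(u')\le1-q<4\varepsilon$, and one of them has probability below $\sqrt{2\varepsilon}$. In all cases there is thus an edge $v_t\to v_{t+1}$, with vertices numbered along their line, such that

$$p(v_t)+p(v_{t+1})>1-4\varepsilon-\sqrt{2\varepsilon}>0.98.$$

Condition on the first draw being live and on this edge. This changes the probability of any event by less than $0.02$. Under the condition, $Z=v_{t-1+X}$, where $X$ is a sum of three independent $\{0,1\}$-valued variables, and indices are truncated at the extremities of the line.

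Put $\rho_k=\Pr[X\ge k]$ for $k=1,2,3$. By Lemma 11, those of the edges $v_{t-2+k}\to v_{t-1+k}$ that exist change different positions. In $Z$, the position of the $k$th edge has its new value with conditional probability $\rho_k$. All other positions have their values in $v_t$.

By Lemma 7, $w'$ agrees with $v_t$ in those other positions. In the position of the $k$th edge, it has the new value if $\rho_k\ge0.53$, and the old value if $\rho_k\le0.47$.

Now $\rho_1\ge\rho_2\ge\rho_3$, and at most one of them lies in $(0.47,0.53)$. Otherwise, for some $k$, both $\Pr[X<k]$ and $\Pr[X>k]$ would exceed $0.47$. For an independent copy $X'$ of $X$, this would give

$$\tfrac34\ge\operatorname{Var}X=\tfrac12\,\mathbb E(X-X')^2\ge4(0.47)^2>\tfrac34.$$

So $w'$ makes the changes of an initial segment of these edges, is unconstrained on at most the next edge, and makes none of the later changes. This proves (11).

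*True flag.* Suppose that $\lambda_j=1$ for some $j\ge1$. By (11), $\operatorname{res}(w_j)$ is a cell. All draws are therefore live, and $q=1$. By (9) and (10), $\lambda_{j+1}=1$, and every resolution of $w_{j+1}$ is the successor of a resolution of $w_j$. After at most $|V|-1$ rounds the state is $(z,1)$ for a sink $z$, and it stays there.

*False flag.* Suppose that $\lambda_j=0$. Then every live draw has vertex $o$. If $\lambda_{j+1}\ne1$, then $g=0$ by (8), so $Z=o$ on all draws, and $w_{j+1}=o$. In the next round $q=1$, so $\lambda_{j+2}=1$. Thus a true flag occurs within two rounds.

*Undecided flag.* Suppose that $\lambda_j=\lambda_{j+1}=\bot$ for some $j\ge1$. By (11), $\operatorname{res}(w_j)$ is a cell. By (7), a draw is live with probability above $1-4\varepsilon$, and by (8), $g=0$. By (10), every resolution of $w_{j+1}$ is the predecessor of a resolution of $w_j$. Hence, if $\lambda_1=\dots=\lambda_{|V|}=\bot$, then $w_{|V|}$ is a source. It remains unchanged while the flag is undecided. If that source is $o$, then $q=1$ and the flag becomes true in the next round.

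Every orbit therefore reaches a sink, or remains forever at a source other than $o$. If there is a single line, the flag is true in some round between $1$ and $|V|+2$, which gives the stated bound. □

We can now prove the main result.

**Theorem 13.** *Let $R$ reduce to End-of-Line. One can construct, in time polynomial in $n$, a tight binary program $\mathcal P_n$ whose C-IL²P network has the following properties, for every instance $a$ of length $n$ and all parameters satisfying (3).*

1. *Every $\delta$-run settles on a solution of $a$.*
2. *If $R$ is checkable and $a$ has exactly one solution, then $\mathcal P_n[a]$ has exactly one stable model, and every $\delta$-run represents it from step $2^{\operatorname{poly}(n)}$ on.*
3. *If, in addition to the hypotheses of part 2, $\alpha\ge0.9$, then all noise-free runs converge to one and the same vector, which represents that model.*

**Proof:** (1) By Lemma 6, the state atoms carry $D$ interleaved orbits of $F$. By Lemma 12, the word $w$ in each orbit eventually stays at an end. From then on, the last $D$ values of $w$ are always the same $D$ ends, in some order. The least of them is constant, and the output atoms spell its decoding.

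(2) Here $G_a$ is a single line, with sink $z$. By Lemma 12, the state atoms hold $(z,1)$ from step $(2|V|+1)D$ on. After polynomially many further steps, every atom has a truth-value determined by $a$ and $z$. Thus all runs come to represent the same interpretation $\mathcal M$.

By Lemma 3, a state representing an interpretation is followed by a state representing its image under $T_{\mathcal P_n[a]}$. So $\mathcal M$ is a fixed point of this operator. A run started at any other fixed point would represent it forever, so there is no other. Since the program is tight, $\mathcal M$ is its unique stable model.

(3) The states representing $\mathcal M$ form a closed box, which every run enters and which the noise-free step maps into itself. On this box, every bracket in (1) and (2) has absolute value at least $m=(3\alpha-1)/2\ge0.85$.

Put $\zeta=\beta Wm/2$, so that $\zeta\ge\operatorname{artanh}0.9$ by (3). Each neuron has at most two incoming weights, each of absolute value $W$. Throughout the box, the Jacobian of each layer therefore has maximum absolute row sum at most

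$$2W\cdot\frac\beta2\operatorname{sech}^2\zeta=\frac2m\,\zeta\operatorname{sech}^2\zeta\le\frac{2}{0.85}\cdot1.48\cdot0.19<0.67.$$

We have used that $\zeta\operatorname{sech}^2\zeta$ decreases for $\zeta\ge1$. The box is convex, so the step is a contraction on it in the maximum norm. Banach's theorem completes the proof. □

For the converse we allow much more general networks. A *semi-linear network* is any layered network of neurons with activation $h$, with $\beta=1$ and rational weights and thresholds. Its first layer reads the clamped input and the state, and its last layer is the next state. Its description includes a list of output neurons and rationals $\alpha\in(0,1)$ and $\delta>0$, all numbers being written in binary. Runs are defined as before, with noise added to the input potential of every neuron.

**Theorem 14.** *For a search problem $R$, the following are equivalent.*

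*(i) $R$ reduces to End-of-Line.*

*(ii) There are binary programs $\mathcal P_n$, constructible in time polynomial in $n$, such that with the parameters (4), every $\delta$-run on an instance of length $n$ settles on a solution.*

*(iii) There are semi-linear networks $\mathcal N_n$, constructible in time polynomial in $n$, such that every $\delta$-run on an instance of length $n$ settles on a solution.*

**Proof:** Theorem 13 gives (i) → (ii), and (ii) → (iii) is immediate.

(iii) → (i). Let $\Phi$ be the noise-free step on input $a$. Let $\Lambda$ be one plus the sum of the absolute values of the weights, and put $\eta=\min(\delta/\Lambda,\alpha/2)$. We claim that

$$\|\Phi(\mathbf x)-\mathbf x\|_\infty\le\eta\ \Longrightarrow\ \text{the signs of the outputs in }\mathbf x\text{ spell a solution.}\tag{12}$$

Put $\hat{\mathbf x}=\Phi(\mathbf x)$. The potentials of the first layer at $\hat{\mathbf x}$ and at $\mathbf x$ differ by at most $\Lambda\eta\le\delta$. Noise can cancel this difference, so the constant sequence $\hat{\mathbf x},\hat{\mathbf x},\dots$ is a $\delta$-run. Its outputs must be decided and spell a solution. Since $\eta<\alpha$, the outputs in $\mathbf x$ have the same signs.

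Replace $h$ by the linear interpolation of rational approximations to it, taken in $[-1,1]$, on a grid of exponentially small spacing. This gives a map $\tilde\Phi$ of the cube of states into itself that is within $\eta/2$ of $\Phi$. It is computable exactly in polynomial time on rational vectors, and has Lipschitz constant at most $2^{\operatorname{poly}(n)}$.

For maps with these last two properties, finding a rational $\mathbf x$ of polynomial length with

$$\|\tilde\Phi(\mathbf x)-\mathbf x\|_\infty\le\eta/2,\tag{13}$$

where $\eta$ is given in binary, is in PPAD ([9]; [21, Proposition 2.2]). By (12), any such $\mathbf x$ yields a solution of $a$. □

Whether an interpretation is a stable model can be checked in polynomial time. Applying Theorems 13 and 14 to the problem of finding one gives the exact reach of Corollary 8 of [4] for noise-tolerant networks, when the program may be rewritten with auxiliary atoms.

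**Corollary 15.** *Let $\mathcal Q_n$ be programs constructible in time polynomial in $n$, and let $I$ be a set of inputs $a$ for which $\mathcal Q_{|a|}[a]$ has exactly one stable model.*

*If finding that model for $a\in I$ reduces to End-of-Line, then there are binary programs $\mathcal P_n$, constructible in polynomial time, with the following properties for all $a\in I$ of length $n$. The program $\mathcal P_n[a]$ has a unique stable model, whose output atoms spell that of $\mathcal Q_n[a]$. With the parameters (4), every $\delta$-run eventually represents this model, and all noise-free runs converge to one state.*

*Otherwise, no semi-linear networks constructible in polynomial time settle on the stable model of $\mathcal Q_n[a]$ in all $\delta$-runs for all $a\in I$.*

*Remark 2.* An example covered by all three parts of Theorem 13 is the linear complementarity problem for P-matrices. Its solution, written in lowest terms, is unique and checkable, and the problem reduces to End-of-Line [22].

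*Remark 3.* The networks are small, but they are not claimed to be fast. Rounding errors count as noise, so a network that always settled within polynomially many steps would give a polynomial-time algorithm for its problem. When there are several solutions, part 1 of Theorem 13 gives no uniform time bound, and only the output atoms are claimed to settle.

## 5. Comparison with Threshold Networks

After one step from any real vector, the threshold network of [1] holds an interpretation, and from then on it iterates $T_{\mathcal P}$. Its potentials then stay a fixed distance from its thresholds, so sufficiently small constant noise has no effect. Its power from arbitrary states is therefore that of $T_{\mathcal P}$ from arbitrary interpretations. The following constructions use standard counting and resetting devices (compare [23]).

**Theorem 16.** *There are tight binary programs $\mathcal P_n$, constructible in time polynomial in $n$, for each of the following tasks.*

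1. *For any language in PSPACE, the iterates of $T_{\mathcal P_n[a]}$ from any interpretation eventually keep an output atom true if $a$ is in the language, and false otherwise.*
2. *For any checkable problem, and every instance $a$ with exactly one solution, the iterates from any interpretation reach the unique stable model of $\mathcal P_n[a]$, whose output atoms spell that solution.*

**Proof:** After one application of the operator the input atoms are correct. From then on, by Lemma 3, the iterates are the interpretations represented by a run. By Lemma 6, it suffices to give a Boolean circuit whose Boolean orbits all behave as required.

(1) Take a machine for the language with configurations of $r$ bits, in which halting configurations are fixed. The state consists of a counter modulo $2^{r+1}$, a configuration and an answer bit. Each round increments the counter. If the counter is zero, the answer bit records whether the configuration is accepting, and the configuration is reset to the initial one for $a$. Otherwise the machine takes one step and the answer bit is kept. From the second reset on, the answer is correct.

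(2) The state is a candidate solution $y$. It is kept if $y\in R(a)$, and is otherwise incremented cyclically. All orbits reach the solution. As in Theorem 13, the resulting interpretation is the only fixed point of the operator, and hence the only stable model. □

Call $\mathcal P[a]$ *convergent* if it has a unique stable model, which the iterates of its operator reach from every interpretation. This is the only property of acceptable programs used in the proof of Corollary 8 of [4]. Example 4 shows that it does not suffice for the C-IL²P translation when the initial vector is real. Under standard assumptions, no other translation repairs this.

**Corollary 17.**

1. *If semi-linear networks as in Theorem 14(iii) decide a PSPACE-complete language, then NP = PSPACE.*
2. *Suppose that every program $\mathcal P$ with input atoms has a semi-linear network, of description length bounded by a fixed polynomial in that of $\mathcal P$, whose $\delta$-runs all settle on the stable model of $\mathcal P[a]$ whenever $\mathcal P[a]$ is convergent. Then* coNP ⊆ NP/poly, *and the polynomial hierarchy collapses. No algorithm for constructing the network is assumed.*

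**Proof:** (1) By Theorem 14, the problem of finding the membership bit has a line system. An end always exists, and an end that decodes to $1$ certifies membership.

(2) Apply Theorem 16(2) to the problem of finding a satisfying assignment of a Boolean circuit described by $a$, and take the assumed networks for these programs. Let $S$ be the set of descriptions $a$ for which some rational $\mathbf x$, of a suitable polynomial length, satisfies (13) while its output signs do not spell a satisfying assignment. With the networks as advice, $S$ is in NP/poly.

By Brouwer's theorem and the Lipschitz bound, a vector satisfying (13) exists for every $a$. So $S$ contains every unsatisfiable circuit. By (12), it contains no circuit with exactly one satisfying assignment.

Valiant and Vazirani [24] give a randomized polynomial-time transformation that preserves unsatisfiability and makes a satisfiable circuit uniquely satisfiable with inverse polynomial probability. By repetition and a union bound, there is a polynomial list of random strings such that, for every satisfiable circuit of a given length, some string on the list succeeds. A circuit is then unsatisfiable exactly when all its transforms lie in $S$. Thus coNP ⊆ NP/poly, and the hierarchy collapses by [25]. □

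*Remark 4.* This does not conflict with [5], which concerns feedforward networks on Boolean inputs. The loss arises from feedback. A continuous map of the cube always has a stationary state, and a network that is correct from every state must already be correct there.

## 6. Future Work and Conclusion

Several questions remain open. Our networks rely on synchronous updates, and we do not know whether the characterization persists for asynchronous updates or in continuous time. The converse in Theorem 14 needs a positive noise bound, although it may be exponentially small, and the power of perfectly exact networks is not determined here. The condition $A_{\min}\ge0.9$ enters only in passing from constant truth-values to convergent activations, and may be unnecessary. Finally, the results concern deduction. It would be useful to have a training procedure that keeps a network independent of its initial state while revising its program.

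We have shown that semi-linear networks constructible in polynomial time, when required to settle from every real state in the presence of noise, solve exactly the problems that reduce to End-of-Line. The original C-IL²P translation already attains this limit. When the solution is unique and checkable, it does so with a unique stable model and, for $A_{\min}\ge0.9$, a single attracting state. The three-valued reasoning behind acceptable programs needs only one addition for this: two clauses with opposite two-literal bodies cannot both be left undecided.

## Notes

1. Nothing in the network is random. Probabilities only express proportions among the copies in one evaluation, and the distribution may change adversarially from one round to the next.
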